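# A MAXIMUM PRINCIPLE FOR THE MODIFIED INFIMAL CONVOLUTION DENOISING MODEL AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the infimal convolution ($\ell_2$-IC) and modified infimal convolution ($\ell_2$-MIC) denoising models need a constraint on the pixel values. Both use $\ell_1$ norms of first and unmixed second differences with Neumann boundary conditions. We prove that the unconstrained $\ell_2$-MIC solution stays in the range of the data, on every rectangular grid and for all weights. In dimension at least two, $\ell_2$-IC has this property on all grids exactly when its second-order weight is at most half its first-order weight. We also prove a converse on $\mathbb R^d$ for second-order functionals of total generalized variation type, with an arbitrary norm in the first term and a seminorm satisfying a nondegeneracy condition in the second. The denoiser preserves nonnegativity, or equivalently does not increase the supremum norm, if and only if the functional is the continuous MIC functional up to a linear change of variables and directional weights.

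**Keywords.** Image denoising; Infimal convolution; Maximum principle; Total generalized variation.

## 1. Introduction

Total variation denoising never produces values outside the range of the data, because truncation does not increase the total variation. Second-order regularizers, such as infimal convolution [1], its modification [2] and total generalized variation (TGV) [3], are generally regarded as lacking this property. Recently, Huang et al. [4] applied a primal-dual splitting algorithm to the first two models under an additional box constraint. We state their problem in any dimension, with the difference operators of Boţ and Hendrich [5] and their zero rows deleted.

**Problem 1.1.** Let $\Omega=\prod_{i=1}^d\{1,\dots,n_i\}$ and $\alpha_1,\alpha_2>0$. Let $D_i$ be the forward difference operator from pixels to edges in direction $i$, and let $\Delta_i=-D_i^*D_i$. For $x\in\mathbb R^\Omega$, set

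$$\mathrm{IC}(x)=\min_v\sum_{i=1}^d\big(\alpha_1\|D_i(x-v)\|_1+\alpha_2\|\Delta_iv\|_1\big),$$

$$\mathrm{MIC}(x)=\sum_{i=1}^d\min_{w_i}\big(\alpha_1\|D_ix-w_i\|_1+\alpha_2\|D_i^*w_i\|_1\big).$$

Given $b\in\mathbb R^\Omega$ and $R\in\{\mathrm{IC},\mathrm{MIC}\}$, solve

$$\min_x\ \tfrac12\|x-b\|_2^2+R(x)\quad\text{s.t.}\quad x\in C=[0,255]^\Omega. \tag{1.1}$$

Is the constraint needed when $b\in C$? More generally, which regularizers of this kind satisfy a maximum principle? The closest earlier work is as follows.

- Burger et al. [6, Section 2.3] exhibit overshoot for second-order total variation on an interval with free boundary conditions, and record the same failure for TGV. One-dimensional TGV solutions are analyzed in [7].
- Bredies, Iglesias and Mercier [8] prove that minimizers of the continuous infimal convolution model are bounded in dimension two. They do not obtain a corresponding result for TGV. Boundedness is a hypothesis in the jump set theorems of [9, 10], both of which discuss enforcing it by a box constraint.
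- Kato's inequality shows that truncation does not increase the total mass of $\Delta u$, with a boundary term included [11]. This is the nearest antecedent of our truncation inequality, but it involves no infimal convolution.
- Linear differential operators of order greater than two do not generate contraction semigroups on $L^p$ for finite $p\ne2$ [12].

We show that MIC does not increase under truncation, so that the constraint in (1.1) is needed only at pixels where $b$ is out of range (Theorem 3.2). For $d\ge2$, IC overshoots on suitable grids whenever $\alpha_2>\alpha_1/2$ (Theorem 4.1). Our main result, Theorem 3.1, concerns TGV-type functionals on $\mathbb R^d$ that satisfy condition (H) below. Among them, the maximum principle determines both the first-order norm and the second-order seminorm: in suitable coordinates, they are those of MIC with directional weights. In particular, for $d\ge2$, no choice of norms or weights gives second-order TGV a maximum principle, even without a boundary. To our knowledge, these results are new.

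Section 2 fixes the notation and relates the maximum principle to truncation. Section 3 proves the classification and treats the discrete MIC model. Section 4 gives exact counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $u\wedge c=\min\{u,c\}$ and $u_+=\max\{u,0\}$. Let $R$ be the support function of a nonempty symmetric subset of a real space $L^2$. Its proximity operator is

$$\operatorname{prox}_Rb=\arg\min_u\big\{\tfrac12\|u-b\|_2^2+R(u)\big\}.$$

This operator is odd and nonexpansive, and $\operatorname{prox}_{tR}b=t\operatorname{prox}_R(b/t)$ for $t>0$. We consider two forms of the maximum principle:

(P) $b\ge0$ implies $\operatorname{prox}_Rb\ge0$;

(M) $\|\operatorname{prox}_Rb\|_\infty\le\|b\|_\infty$ for all $b$.

Part (i) of the next lemma is a classical invariance criterion [13].

**Lemma 2.1.** (i) *If a nonempty closed convex set $X$ is invariant under $\operatorname{prox}_{tR}$ for all $t>0$, then the projection onto $X$ satisfies $R(P_Xu)\le R(u)$ for all $u$.*

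(ii) *Suppose that $R(u\wedge c)\le R(u)$ for all $u$ and all $c\ge0$. Then* (P) *holds, and $\|\operatorname{prox}_Rb\|_p\le\|b\|_p$ for all $b$ and $2\le p\le\infty$.*

*Proof.* (i) The Moreau envelope $R_t$ is convex, with gradient $(I-\operatorname{prox}_{tR})/t$. Hence

$$R_t(u)-R_t(P_Xu)\ge t^{-1}\langle P_Xu-\operatorname{prox}_{tR}P_Xu,\ u-P_Xu\rangle\ge0.$$

Let $t\downarrow0$.

(ii) Let $u=\operatorname{prox}_Rb$. Since $b-u\in\partial R(u)$,

$$\langle b-u,(u-c)_+\rangle\ge R(u)-R(u\wedge c)\ge0. \tag{2.1}$$

Thus $\|(u-c)_+\|_2\le\|(b-c)_+\|_2$, which gives (P) and (M) by oddness. Adding (2.1) for $b$ and for $-b$ yields

$$\int|u|(|u|-c)_+\le\int|b|(|u|-c)_+.$$

The choice $c=0$ settles $p=2$. For $2<p<\infty$, integration against $c^{p-3}\,dc$ gives $\int|u|^p\le\int|b||u|^{p-1}$. If $b$ is bounded, then $u\in L^p$, and Hölder's inequality gives the claim. For general $b$, truncate $b$ and use Fatou's lemma. □

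We now define the continuous functionals. Let $\psi$ be a norm on $\mathbb R^d$ with dual norm $\psi^\circ$, and let $\varphi$ be a seminorm on $\mathbb R^{d\times d}$. Using the Frobenius inner product, put

$$\mathcal B=\{B:\langle B,M\rangle\le\varphi(M)\text{ for all }M\},\qquad E=\operatorname{span}\mathcal B=(\ker\varphi)^\perp.$$

The divergence of a matrix field is taken row by row. For $\lambda>0$, let $\mathcal A_\lambda$ consist of the fields $q\in C_c^\infty(\mathbb R^d;E)$ with $q\in\lambda\mathcal B$ and $\psi^\circ(\operatorname{div}q)\le1$ everywhere. Following the dual definition in [3], set

$$R_{\psi,\varphi}(u)=\sup_{q\in\mathcal A_1}\int u\,\operatorname{div}\operatorname{div}q,\qquad u\in L^2(\mathbb R^d).$$

For a finite vector measure $\mu$, put

$$F_\lambda(\mu)=\sup_{q\in\mathcal A_\lambda}\Big(-\int\operatorname{div}q\cdot d\mu\Big).$$

Then $R_{\psi,\varphi}(u)=F_1(Du)$ for $u\in BV\cap L^2$.

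If a convex set meets the interior of another, the support function of their intersection is the exact infimal convolution of their support functions [14, Theorem 1.12]. Applied in $C_0(\mathbb R^d;\mathbb R^d)$, this gives

$$F_1(\mu)=\min_w\Big\{\int\psi(\mu-w)+\Phi(w)\Big\},\qquad \Phi(w)=\sup_{q\in C_c^\infty(\mathbb R^d;\mathcal B)}\int\operatorname{div}q\cdot dw, \tag{2.2}$$

where $w$ ranges over finite vector measures. For smooth $w$, we have $\Phi(w)=\int\varphi(\nabla w)$. Thus TGV corresponds to a norm of the symmetric part of $\nabla w$, and MIC corresponds to $\psi=\alpha_1\|\cdot\|_1$ and $\varphi(M)=\alpha_2\sum_i|M_{ii}|$. Both satisfy our nondegeneracy condition:

(H) there is $\xi\in\mathbb R^d$ such that $\varphi(a\otimes\xi)>0$ for all $a\ne0$.

Equivalently, $G=\{\xi:E\xi=\mathbb R^d\}$ is nonempty. For any linear space $T$ of matrices, the complement of $\{\xi:T\xi=\mathbb R^d\}$ is algebraic. This set is therefore either empty or open and dense.

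Let $\gamma$ be the norm on $E$ with unit ball $\mathcal B$. Let $\mathcal N\subset E$ be the set of gradients $A=\nabla\gamma(Q)$ at points of differentiability with $\gamma(Q)=1$. These satisfy $\langle A,Q\rangle=\varphi(A)=1$. Since the points of differentiability are dense,

$$\gamma(B)=\sup_{A\in\mathcal N}\langle A,B\rangle,\qquad B\in E. \tag{2.3}$$

Finally, an invertible substitution $x=Zx'$ replaces $\psi$ and $\varphi$ by $y\mapsto\psi(Z^{-T}y)$ and $M\mapsto\varphi(Z^{-T}MZ^{-1})$, and replaces $E$ by $Z^{-1}EZ^{-T}$. It preserves (H), (P), (M) and the truncation inequality.

## 3. The Maximum Principle and Its Converse

Write $R=R_{\psi,\varphi}$. We begin with three lemmas. The first frees the problem from the requirement that $Du$ be a gradient. It uses the idea, familiar from Alberti [15], that jumps allow the absolutely continuous part of a derivative to be prescribed.

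**Lemma 3.1.** *Assume* (H), *and either* (P) *or* (M). *Let $U$ be an open ball, let $h\in C_c^\infty(U)$ have one sign, and let $W\in L^1(\mathbb R^d;\mathbb R^d)$ vanish on $U$. Then*

$$F_\lambda(W)\le F_\lambda(W+\nabla h)\qquad\text{for all }\lambda>0.$$

*Proof.* Since $F_\lambda$ is even and $F_\lambda(W)=\lambda^dF_1(W(\lambda\,\cdot))$, we may assume $h\ge0$ and $\lambda=1$.

We first show that a finite measure $w$ with $\Phi(w)<\infty$ vanishes on every hyperplane $\Pi=\{x\cdot\xi=t\}$ with $\xi\in G$. Take $B\in E$, $\chi\in C_c^\infty(\mathbb R^d)$, and $\rho\in C_c^\infty(\mathbb R)$ with $\rho'(0)=1$. The fields

$$\sigma_\varepsilon=\varepsilon\rho\big((x\cdot\xi-t)/\varepsilon\big)\chi B$$

take values in $E$ and tend uniformly to zero, so $\int\operatorname{div}\sigma_\varepsilon\cdot dw\to0$. Their divergences converge boundedly and pointwise to $1_\Pi\chi B\xi$. Hence $\int_\Pi\chi B\xi\cdot dw=0$, and $E\xi=\mathbb R^d$ proves the claim.

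Consequently, if $V\in L^1$ and the finite measure $\nu$ is concentrated on finitely many such hyperplanes, then (2.2) gives

$$F_1(V+\nu)=F_1(V)+\int\psi(\nu). \tag{3.1}$$

Tile $\mathbb R^d$ by small parallelepipeds whose face normals belong to $G$. Since $F_1$ is Lipschitz on $L^1$, it suffices to treat fields $W$ that are constant on each cell, vanish on all but finitely many cells, and vanish on the cells meeting $\operatorname{supp}h$. Choose $u\le0$, affine with gradient $W$ on each cell, and zero on the cells where $W=0$.

Under (P), the projection of $u+h$ onto the invariant cone $\{f\le0\}$ is $u$. Under (M), first add a constant $c>\|u\|_\infty$ to $u$ on a finite union of cells containing $\operatorname{supp}h$. The projection of $u+h$ onto the invariant set $\{|f|\le c\}$ is then $u$.

In both cases, Lemma 2.1(i) gives $R(u)\le R(u+h)$. We have $Du=W+\nu$, with $\nu$ concentrated on finitely many faces, and (3.1) cancels the contribution of $\nu$. □

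For a matrix $A$, put $T_A=\{B\in E:\langle A,B\rangle=0\}$.

**Lemma 3.2.** *Assume* (H), *and either* (P) *or* (M). *Let $U$ and $h$ be as in Lemma 3.1. Let $w(x)=Ax+a$ with $A\in\mathcal N\cup E^\perp$ and $a\in\mathbb R^d$. If $\sigma\in C_c^\infty(\mathbb R^d;T_A)$ and $\psi^\circ(\operatorname{div}\sigma)\le1$, then*

$$\int_Uw\cdot\operatorname{div}\sigma\le\int_U\psi(w-\nabla h). \tag{3.2}$$

*Proof.* If $A\in\mathcal N$, choose $Q$ with $\gamma(Q)=1$ and $A=\nabla\gamma(Q)$. If $A\in E^\perp$, let $Q=0$. In both cases $\langle A,Q\rangle=\varphi(A)$.

Take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ near $\overline U\cup\operatorname{supp}\sigma$, and set

$$q^\sharp=(\lambda-\varepsilon\chi)Q+\sigma.$$

The two terms of $\operatorname{div}q^\sharp=\operatorname{div}\sigma-\varepsilon Q\nabla\chi$ have disjoint supports. Thus $\psi^\circ(\operatorname{div}q^\sharp)\le1$ for all small $\varepsilon>0$.

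Fix such an $\varepsilon$. Then $q^\sharp\in\lambda\mathcal B$ for large $\lambda$. This is clear if $Q=0$, and it is clear outside $\operatorname{supp}\sigma$. In the remaining case, differentiability gives $\gamma(q^\sharp)=\lambda-\varepsilon+o(1)$ uniformly on $\operatorname{supp}\sigma$ as $\lambda\to\infty$. Fix such a $\lambda$.

Let $m\ge0$ be smooth, zero near $\operatorname{supp}\chi$, and equal to $|x|$ for large $|x|$. Put $\eta=e^{-\kappa m}$, with $\kappa>0$ so small that

$$\psi^\circ(M\nabla\eta)\le\eta\qquad\text{for all }M\in2\lambda\mathcal B.$$

Given $q\in\mathcal A_\lambda$, define $\tilde q=q+\eta(q^\sharp-q)$. This field takes values in $\lambda\mathcal B$ and equals $q^\sharp$ near $\operatorname{supp}\chi$. Outside $\operatorname{supp}\chi$,

$$\operatorname{div}\tilde q=(1-\eta)\operatorname{div}q+(\lambda Q-q)\nabla\eta.$$

Hence $\psi^\circ(\operatorname{div}\tilde q)\le1$ and $\psi^\circ(\operatorname{div}(\tilde q-q))\le2\eta$ everywhere.

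Let $B_L$ be a large ball centered at $0$ and containing $U$, and put $W=w1_{B_L\setminus U}$. Multiplying $\tilde q$ by a cutoff at scale $n$ and by a factor $1-O(1/n)$ produces an element of $\mathcal A_\lambda$. Letting $n\to\infty$, we obtain

$$-\int W\cdot\operatorname{div}\tilde q\le F_\lambda(W).$$

Since $\langle A,q\rangle\le\lambda\varphi(A)$ and $\langle A,q^\sharp\rangle=(\lambda-\varepsilon\chi)\varphi(A)$, integration by parts gives

$$\int_{\mathbb R^d}w\cdot\operatorname{div}(\tilde q-q)=\int\eta\langle A,q-q^\sharp\rangle\le\varepsilon\varphi(A)\int\chi.$$

On $U$ we have $\operatorname{div}\tilde q=\operatorname{div}\sigma$. Therefore

$$\begin{aligned}
-\int(W+\nabla h)\cdot\operatorname{div}q
={}&-\int W\cdot\operatorname{div}\tilde q+\int_{B_L}w\cdot\operatorname{div}(\tilde q-q)\\
&-\int_Uw\cdot\operatorname{div}\sigma+\int_U(w-\nabla h)\cdot\operatorname{div}q\\
\le{}&F_\lambda(W)+\varepsilon\varphi(A)\int\chi+2\int_{\mathbb R^d\setminus B_L}\eta\,\psi(w)\\
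&-\int_Uw\cdot\operatorname{div}\sigma+\int_U\psi(w-\nabla h).
\end{aligned}$$

The right-hand side does not depend on $q$. By Lemma 3.1, the supremum of the left-hand side is at least $F_\lambda(W)$. Cancel this finite term, let $L\to\infty$, and then let $\varepsilon\to0$. □

The last lemma holds for every norm $\psi$. It concerns the linear space

$$S=\Big\{\int\psi\,\nabla^2\chi:\chi\in C_c^\infty(\mathbb R^d)\Big\}.$$

**Lemma 3.3.** *There is a basis $\zeta_1,\dots,\zeta_d$ of $\mathbb R^d$ such that $\zeta_i\otimes\zeta_i\in S$ for all $i$.*

*Proof.* If $A\in S^\perp$, then $\sum_{i,j}A_{ij}\partial_i\partial_j\psi=0$ in distributions. Taking Fourier transforms gives $(\zeta\cdot A\zeta)\widehat\psi=0$. Thus $\zeta\otimes\zeta\in S$ for every $\zeta\in\operatorname{supp}\widehat\psi$.

It remains to show that this support spans $\mathbb R^d$. Suppose that it lies in $a^\perp$ for some $a\ne0$. A tempered distribution has finite order, so $(a\cdot\zeta)^k\widehat\psi=0$ for some $k$. Then $(a\cdot\nabla)^k\psi=0$, and mollification shows that $\psi$ is a polynomial on every line parallel to $a$. This contradicts $\psi(ta)=|t|\psi(a)$. □

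### 3.1. Main theorem

**Theorem 3.1.** *Let $d\ge1$, let $\psi$ be a norm on $\mathbb R^d$, and let $\varphi$ be a seminorm on $\mathbb R^{d\times d}$ satisfying* (H). *For $R=R_{\psi,\varphi}$, the following are equivalent:*

(i) *property* (P) *holds;*

(ii) *property* (M) *holds;*

(iii) *$R(u\wedge c)\le R(u)$ for all $u\in L^2(\mathbb R^d)$ and $c\ge0$;*

(iv) *there are a basis $\zeta_1,\dots,\zeta_d$ and numbers $\ell_1,\dots,\ell_d>0$ such that*

$$\psi(y)=\sum_{i=1}^d|\zeta_i\cdot y|,\qquad\varphi(M)=\sum_{i=1}^d\ell_i|\zeta_i\cdot M\zeta_i|.$$

*In this case, $\|\operatorname{prox}_Rb\|_p\le\|b\|_p$ for all $b\in L^2(\mathbb R^d)$ and $2\le p\le\infty$.*

*Proof.* By Lemma 2.1(ii), statement (iii) implies (i), (ii) and the last assertion.

*Step 1: (iv) implies (iii).* We may assume that $\zeta_i=e_i$. The constraints defining $\mathcal A_1$ then decouple, and $R=\sum_iR_i$ with

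$$R_i(u)=\sup\Big\{\int u\,\partial_i^2q:q\in C_c^\infty(\mathbb R^d),\ |q|\le\ell_i,\ |\partial_iq|\le1\Big\}.$$

Suppose first that $c>0$ and that $u$ is smooth and vanishes at infinity. Let $q$ be admissible for $R_i$. On each line parallel to $e_i$, replace $q$ on every component of $\{u>c\}$ by the affine interpolant of its endpoint values.

The resulting function $\tilde q$ is measurable, because the endpoints are semicontinuous functions of the point. It has bounded support, is bounded by $\ell_i$, and is $1$-Lipschitz in $x_i$. Its mollifications are therefore admissible.

On each component, $\partial_i\tilde q$ is constant and $\partial_iu$ has integral zero. On $\{u\le c\}$, we have $\partial_i\tilde q=\partial_iq$ almost everywhere. Hence

$$R_i(u)\ge-\int\partial_iu\,\partial_i\tilde q=-\int_{\{u\le c\}}\partial_iu\,\partial_iq=\int(u\wedge c)\,\partial_i^2q.$$

This proves (iii) for such $u$ and $c$. Mollification does not increase $R$, so lower semicontinuity extends the inequality to all $u\in L^2$, and then to $c=0$.

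For the rest of the proof, assume (i) or (ii), and let $U$ be the open unit ball.

*Step 2: if $A\in\mathcal N\cup E^\perp$ and $T_A\xi=\mathbb R^d$ for some $\xi$, then $A\perp S$.* The space $\{\operatorname{div}\sigma:\sigma\in C_c^\infty(\mathbb R^d;T_A)\}$ is dense in $C_0(\mathbb R^d;\mathbb R^d)$. Indeed, a finite measure $\mu$ annihilating it satisfies $B\xi\cdot\widehat\mu(\xi)=0$ for all $B\in T_A$ and all $\xi$. The continuous function $\widehat\mu$ then vanishes on a dense set, so $\mu=0$.

Taking the supremum over $\sigma$ in (3.2), we obtain

$$\int_U\psi(Ax+a)\le\int_U\psi(Ax+a-t\nabla h) \tag{3.3}$$

for all $a\in\mathbb R^d$, $t\in\mathbb R$ and nonnegative $h\in C_c^\infty(U)$.

Integrate (3.3) against a nonnegative test function $\chi(a)$. The function $\psi_\chi(y)=\int\psi(y+a)\chi(a)\,da$ is smooth, and differentiation at $t=0$ gives

$$\int h(x)\,\langle\nabla^2\psi_\chi(Ax),A\rangle\,dx=0.$$

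Since $h$ is arbitrary, $A$ is orthogonal to $\nabla^2\psi_\chi(0)=\int\psi\,\nabla^2\chi$. Every test function is a difference of nonnegative ones, so $A\perp S$.

*Step 3: identification of $E$ and $\psi$.* For $A\in E^\perp$ we have $T_A=E$, so (H) and Step 2 give $S\subset E$. Put

$$K_\xi=\{B\in E:B\xi=0\},\qquad K=\operatorname{span}\bigcup_{\xi\in G}K_\xi.$$

Let $A\in\mathcal N$, so that $T_A$ is a hyperplane of $E$. If $A$ is not orthogonal to $K_\xi$ for some $\xi\in G$, then $T_A+K_\xi=E$. Hence $T_A\xi=\mathbb R^d$, and Step 2 gives $A\perp S$. Thus every $A\in\mathcal N$ is orthogonal to $K$ or to $S$. By (2.3), $K\cap S=\{0\}$.

Take the basis from Lemma 3.3 and let $S_0=\operatorname{span}\{\zeta_i\otimes\zeta_i\}\subset S$. If $\zeta_i\cdot\xi\ne0$ for all $i$, then $S_0\xi=\mathbb R^d$. Therefore $\xi\in G$ and $E=S_0+K_\xi$. Since $K_\xi\subset K$ and $K\cap S_0=\{0\}$, it follows that $K=K_\xi$.

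This holds for a dense set of $\xi$, so $K=\{0\}$ and $E=S=S_0$.

Change variables so that $\zeta_i=e_i$. Then $E=S$ is the space of diagonal matrices. The mixed distributional derivatives of $\psi$ vanish, so $\psi(y)=\sum_i\psi(e_i)|y_i|$. After rescaling the coordinates, $\psi=\|\cdot\|_1$.

*Step 4: identification of $\varphi$.* Suppose that some $A=\operatorname{diag}(a_1,\dots,a_d)\in\mathcal N$ has two nonzero entries, say $a_1a_2\ne0$. Define the diagonal field $\sigma$ by

$$\sigma_{ii}=\operatorname{sgn}(a_i)|x_i|+c_i,\qquad c_1=-\frac1{a_1}\sum_{j\ge2}|a_jx_j|,\quad c_2=-\frac{|a_1x_1|}{a_2},\quad c_i=0\ \ (i\ge3).$$

Then $\langle A,\sigma\rangle=0$. Since $c_i$ does not depend on $x_i$, we have $(\operatorname{div}\sigma)_i=\operatorname{sgn}(a_ix_i)$.

For $\delta>0$, take a cutoff $\theta\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ near $\overline U$, with $|x||\nabla\theta|\le\delta$. Since $\sigma$ is positively homogeneous of degree one, $\psi^\circ(\operatorname{div}(\theta\sigma))\le1+O(\delta)$. Mollify $\theta\sigma$, divide by this bound, and apply Lemma 3.2. In the limit,

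$$\int_U\|Ax\|_1\le\int_U\|Ax-t\nabla h\|_1$$

for all $t>0$ and all $h\in C_c^\infty(U)$ of one sign. Write $x=(x_1,x')$. The right derivative at $t=0$ gives

$$0\le2\operatorname{sgn}(a_1)\int h(0,x')\,dx'+\sum_{i\ge2}\int|\partial_ih|.$$

Choose $h(x)=-\operatorname{sgn}(a_1)h_0(x_1/\varepsilon,x')$, where $0\le h_0\in C_c^\infty(U)$ and $h_0(0)>0$. The first term is a fixed negative number and the second is $O(\varepsilon)$, a contradiction.

Thus every element of $\mathcal N$ is a multiple of some $e_i\otimes e_i$. By (2.3), the norm $\gamma$ has the form $\max_i|B_{ii}|/\ell_i$ with $\ell_i>0$. Hence $\varphi(M)=\sum_i\ell_i|M_{ii}|$, which proves (iv). □

**Corollary 3.1.** *Let $d\ge2$ and let $\psi$ be any norm. Let $\varphi(M)$ be any norm of $M$, or any norm of $M+M^T$. Then there is a nonnegative $b\in C_c^\infty(\mathbb R^d)$ such that $\operatorname{prox}_Rb$ is negative on a set of positive measure.*

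*Proof.* Condition (H) holds, and $\dim E\ge d(d+1)/2>d$ excludes (iv). Thus (P) fails. The datum can be taken smooth and compactly supported because $\operatorname{prox}_R$ is continuous on $L^2$. □

**Remark 3.1.** For $d=1$, statement (iv) holds whenever $\varphi\ne0$. One-dimensional TGV therefore satisfies the maximum principle on the whole line, although it can fail on an interval with free boundary conditions [6]. Condition (H) cannot simply be dropped, since $\varphi=0$ gives $R=0$.

### 3.2. Application to the discrete MIC model

**Theorem 3.2.** *In Problem 1.1, let the grid and the weights be arbitrary. Then $\mathrm{MIC}(x\wedge c)\le\mathrm{MIC}(x)$ for all $x$ and $c\in\mathbb R$. Moreover:*

(i) *the unconstrained solution $u=\operatorname{prox}_{\mathrm{MIC}}b$ satisfies*

$$\min b\le u\le\max b,\qquad\|u-c\|_p\le\|b-c\|_p\quad(c\in\mathbb R,\ 2\le p\le\infty);$$

(ii) *the solution of* (1.1) *with $R=\mathrm{MIC}$ is unchanged if the constraint is imposed only at the pixels where $b\notin[0,255]$.*

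*Proof.* By linear programming duality, the $i$th summand of $\mathrm{MIC}(x)$ equals

$$\max\{\langle x,\Delta_iq\rangle:\|q\|_\infty\le\alpha_2,\ \|D_iq\|_\infty\le\alpha_1\}. \tag{3.4}$$

Let $y=x\wedge c$. Among the maximizers for $y$, choose $q$ with the least sum of entries.

At a pixel $j$ with $x_j>c$, the vector $y$ attains its maximum, so $(\Delta_iy)_j\le0$. Suppose that $(\Delta_iq)_j<0$, and lower $q_j$ to the mean of its one or two neighbors in direction $i$. This replaces two adjacent differences by their average, or a boundary difference by zero, so $q$ remains feasible. The objective $\langle\Delta_iy,q\rangle$ does not decrease, contradicting the choice of $q$.

Hence $\Delta_iq\ge0$ on $\{x>c\}$, and $\langle x,\Delta_iq\rangle\ge\langle y,\Delta_iq\rangle$. Summing over $i$ proves the truncation inequality.

Since MIC is invariant under adding constants, (i) follows from Lemma 2.1(ii).

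For (ii), let $x$ solve the problem with the reduced set of constraints. The truncation inequality and evenness give $\mathrm{MIC}(P_Cx)\le\mathrm{MIC}(x)$. The projection changes only pixels where $b\in[0,255]$, so it does not increase the data term. Uniqueness gives $x=P_Cx$, and hence $x$ solves (1.1). □

**Remark 3.2.** If $b\in C$, the projection onto $C$ can therefore be omitted when [4, Algorithm 3.1] is applied to $\ell_2$-MIC, without changing the restored image.

## 4. Exact Counterexamples

The two models give nearly identical restoration quality in the experiments of [4]. They differ sharply, however, with respect to the maximum principle.

**Theorem 4.1.** *Let $d\ge2$. The inequalities $\min b\le\operatorname{prox}_{\mathrm{IC}}b\le\max b$ hold for all grids and all data if and only if $\alpha_2\le\alpha_1/2$. In that case, $\mathrm{IC}=\mathrm{MIC}$.*

*Proof.* If $\alpha_2\le\alpha_1/2$, the bound $\|D_i^*w\|_1\le2\|w\|_1$ gives

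$$\alpha_2\sum_i\|\Delta_ix\|_1\le\mathrm{MIC}(x)\le\mathrm{IC}(x)\le\alpha_2\sum_i\|\Delta_ix\|_1,$$

and Theorem 3.2 applies.

Otherwise, scale so that $\alpha_1=1$ and $\alpha_2=\ell>1/2$. It suffices to take $d=2$, since the construction extends constantly in further directions. Suppose that $u=v+z$ and

$$g=D_1^*p_1+D_2^*p_2=\Delta_1q_1+\Delta_2q_2,\qquad|p_i|\le1,\quad|q_i|\le\ell, \tag{4.1}$$

where $p_i=\operatorname{sgn}(D_iz)$ and $q_i=\ell\operatorname{sgn}(\Delta_iv)$ wherever these signs are nonzero. Then $\langle g,\cdot\rangle\le\mathrm{IC}$, with equality at $u$. Hence $u=\operatorname{prox}_{\mathrm{IC}}(u+g)$.

Choose integers $k\ge3/(2\ell-1)$ and $m\ge2\ell$, and put $n=k+m+1$. Index the pixels by $(j,r)\in\{1,\dots,n\}\times\{1,\dots,4\}$. In the variable $r$, let

$$s=(1,1,-1,-1),\qquad\rho=(-2,-1,1,2),$$

so that $\Delta_2\rho=s$ and $-\frac12\Delta_2s=(0,1,-1,0)$. On the edges $1\le j<n$, let

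$$\theta_j=\frac34\Big(1-\frac{j-1}k\Big)_+,\qquad\pi_j=\begin{cases}0,&j\le k,\\-2\ell/m,&j>k.\end{cases}$$

Put $t=D_1^*\theta$. Then $t_1=-3/4$, and $0\le t_j\le3/(4k)$ for $j\ge2$. Define

$$v(j,r)=-3(j-1),\qquad z(j,r)=s_r/4,\qquad p_1(j,r)=\theta_js_r+\pi_j.$$

Let $q_1$ be independent of $r$, with $q_1(1)=-\ell$ and $D_1q_1=-\pi$. It is nondecreasing, and $q_1(n)=\ell$. Finally, set

$$\begin{aligned}
p_2(1,\cdot)&=(-\tfrac12,-1,-\tfrac12),&q_2(1,\cdot)&=-\rho/4,\\
p_2(j,\cdot)&=(0,-1,0),&q_2(j,\cdot)&=-s/2+t_j\rho\qquad(j\ge2).
\end{aligned}$$

The supports of $\theta$ and $\pi$ are disjoint, so $|p_1|\le1$. Also $|q_2|\le\frac12+\frac3{2k}\le\ell$. The sign conditions require only that $p_2=-1$ on the middle edge, $q_1(1)=-\ell$ and $q_1(n)=\ell$, all of which hold. Both expressions in (4.1) equal

$$g(1,\cdot)=-s/4,\qquad g(j,\cdot)=t_js+(0,1,-1,0)+(D_1^*\pi)_j\quad(j\ge2).$$

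Thus $b=u+g$ vanishes for $j=1$, and $b\le-3+\frac14+\frac34+1+1=0$ for $j\ge2$. However, $u(1,1)=1/4>\max b$. □

Every parameter pair in [4, Table 1] lies above this threshold. Taking $\ell=3$, $k=1$ and $m=6$, multiplying by $8$ and adding $255$ gives the 8-bit image in Table 1. Its unconstrained IC solution is $257-24(j-1)$ in the first two rows and $253-24(j-1)$ in the last two.

TABLE 1. An image $b\in C$ on which $\ell_2$-IC overshoots, with $\alpha_1=8$ and $\alpha_2=24$.

| $r\backslash j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| 1 | 255 | 247 | 209 | 185 | 161 | 137 | 113 | 81 |
| 2 | 255 | 255 | 217 | 193 | 169 | 145 | 121 | 89 |
| 3 | 255 | 223 | 197 | 173 | 149 | 125 | 101 | 69 |
| 4 | 255 | 231 | 205 | 181 | 157 | 133 | 109 | 77 |

The next result shows that the range of $p$ in Theorem 3.2 is sharp. It also shows that the maximum principle for MIC does not come from a comparison principle.

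**Proposition 4.1.** *For all $\alpha_1,\alpha_2>0$ and $1\le p<2$, there are a one-dimensional grid and a datum $b$ with $\|\operatorname{prox}_{\mathrm{MIC}}b\|_p>\|b\|_p$. On the grid obtained for $p=1$, the operator $\operatorname{prox}_{\mathrm{MIC}}$ is not order preserving.*

*Proof.* Label the pixels by $t=\pm\frac12,\dots,\pm(N-\frac12)$, and let $u(t)=t$. Let $q$ equal $\alpha_2$ at the left end and $-\alpha_2$ at the right end, and pass linearly to zero over $\lceil\alpha_2/\alpha_1\rceil$ edges at each end. Put $q(\frac12)=\beta=\min\{\alpha_1,\alpha_2\}$ and $q=0$ elsewhere.

For large $N$, this $q$ is feasible in (3.4), and $\langle u,\Delta_1q\rangle=2\alpha_2\ge\mathrm{MIC}(u)$. Thus $g=\Delta_1q$ satisfies $\operatorname{prox}_{\mathrm{MIC}}(\tau u+g)=\tau u$ for all $\tau>0$.

Let $f(t)=\operatorname{sgn}(t)|t|^{p-1}$. Its successive differences tend to zero at infinity, so

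$$\langle f,g\rangle=\langle\Delta_1f,q\rangle\longrightarrow\beta\,2^{1-p}(3^{p-1}-3)<0\qquad(N\to\infty).$$

Choosing first $N$ and then $\tau$ large gives $\|\tau u+g\|_p<\|\tau u\|_p$.

Finally, $\operatorname{prox}_{\mathrm{MIC}}$ is odd and preserves the sum of the entries. If it preserved order, then $|\operatorname{prox}_{\mathrm{MIC}}b|\le\operatorname{prox}_{\mathrm{MIC}}|b|$. Summation would contradict the case $p=1$. □

## 5. Conclusions

For data in $[0,255]$, the box constraint is redundant in the $\ell_2$-MIC model, but not in general in the $\ell_2$-IC model. In dimension at least two, the latter loses the maximum principle exactly when $\alpha_2>\alpha_1/2$. On $\mathbb R^d$, the maximum principle characterizes MIC, up to coordinates and directional weights, among the functionals $R_{\psi,\varphi}$ satisfying (H). The classification for seminorms that violate (H) is not addressed here.
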